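# Conditional Logistic Regression with Survey Weights of Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Entering survey weights into a conditional logistic likelihood as replication counts gives an estimator that depends on their scale and is in general inconsistent. We construct an estimator that uses only within-cluster ratios of the weights and equals the conditional maximum likelihood estimator when the weights are constant within clusters. Suppose that respondents are selected independently, in a way that may depend on their outcomes and differ between clusters. Suppose also that covariates, cluster effects and weight ratios are bounded and that the within-cluster design is nondegenerate. Then the estimator is root-$N$ consistent whenever every cluster has at least three respondents, and asymptotically normal if no cluster dominates the sample. Three cannot be lowered to two.

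More generally, in any two-level model with finitely many outcomes of positive probability, we determine all estimating functions that are scale-free and unbiased under every independent selection mechanism. The unknown scale costs exactly one respondent per cluster. As a consequence, at every fixed cluster size there are mechanisms under which scaled weights do not identify a normal distribution of cluster effects. With normal effects and generic linear predictors, the same is true of a probit slope.

## 1. Introduction

Suppose that a survey reaches $J$ clusters and records $K_j$ respondents in cluster $j$, so that the sample size is $N=\sum_jK_j$. Respondent $k$ in cluster $j$ has covariates $X_{j,k}\in\mathbb R^P$, a binary outcome $Y_{j,k}$ and a sampling weight $W_{j,k}>0$. The population follows the cluster-specific logistic model
$$
\Pr(Y=1\mid X,b_j)=\Lambda(X^T\beta_0+b_j),\qquad \Lambda(t)=1/(1+e^{-t}).\tag{1.1}
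$$
The slope $\beta_0$ is the target, and the cluster effects $b_j$ are unknown. Selection may depend on the outcome, so the respondents need not follow (1.1). Unless stated otherwise, we condition on the cluster effects, the sizes $K_j$, the sampled covariates and the selection mechanism of each cluster. These may all change with $N$.

**Assumption 1 (Independent selection).** The $N$ pairs $(Y_{j,k},W_{j,k})$ are independent, and
$$
E(W_{j,k}Y_{j,k})=\Lambda(X_{j,k}^T\beta_0+b_j)\,E(W_{j,k}).\tag{1.2}
$$

Equation (1.2) says that weighting restores the population law (Pfeffermann and Sverchkov, 1999). To see when the assumption holds, let the members of a cluster be independent and identically distributed given its latent characteristics. Selecting a member with probability $\pi$ tilts this law by $\pi$, and a weight proportional to $1/\pi$ removes the tilt.

Assumption 1 therefore covers Poisson sampling, and a fixed number of draws with probability proportional to size from an infinite cluster. It also covers order sampling (Rosén, 1997), which takes a fixed-size sample without replacement from a finite cluster. In that case we condition on the smallest rejected ranking variable and let $\pi$ be the chance of ranking below it. No model for $\pi$ is imposed.

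The rest of this section reviews existing estimators and poses the problem. Section 2 states and proves the main results. Three supporting propositions are proved in the Appendix.

### 1.1 Conditional logistic regression and its weighted versions

We drop the index $j$ when working within one cluster. Write $[K]=\{1,\dots,K\}$, $S=\{k:Y_k=1\}$, $T=|S|$ and $D_{ik}=X_i-X_k$. For $\gamma\in\mathbb R^P$, put $\xi_k=\exp(X_k^T\gamma)$ and $\xi^V=\prod_{k\in V}\xi_k$, and let $e_t(\xi)=\sum_{|V|=t}\xi^V$. The conditional log-likelihood is the concave function
$$
\ell(\gamma)=\sum_j\ell_j(\gamma),\qquad \ell_j(\gamma)=\log\xi^{S}-\log e_T(\xi).\tag{1.3}
$$
Its maximizer $\hat\beta^c$ is the conditional maximum likelihood estimator (CMLE). Without selection, the CMLE is consistent for bounded cluster sizes and, under regularity conditions, semiparametrically efficient (Hahn, 1997). Under informative selection it is generally inconsistent.

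Our asymptotic results use the following conditions. Let
$$
M_j=\sum_k(X_k-\bar X)(X_k-\bar X)^T=\frac1{2K}\sum_{i\ne k}D_{ik}D_{ik}^T .
$$

**Assumption 2 (Regularity).** Every $K_j$ is at least 3. There are constants $B,\kappa,\lambda>0$, independent of $N$, such that $|X_{j,k}|\le B$, $|b_j|\le B$ and $\sum_jM_j\succeq\lambda NI$. For each $j$ there is a number $a_j>0$ with $a_j\le W_{j,k}\le\kappa a_j$ almost surely for all $k$.

There are two main ways to introduce weights.

The first treats them as replication counts in (1.3). He and Brumback (2013) and He and Ouyang (2020) studied the effect of multiplying these counts by a constant $R$. The latter paper proves that, as $R\to\infty$, the estimator converges to the ordinary maximum likelihood estimator (MLE), which is biased in small clusters. Thus even constant weights can destroy consistency.

The second replaces (1.3) by the pairwise likelihood of Liang (1987), a relative of the method of Mantel and Haenszel (1959). Each case–control pair is weighted by the inverse of its joint inclusion probability (Graubard and Korn, 2011; Brumback and He, 2011). Rao, Verret and Hidiroglou (2013) and Yi, Rao and Li (2016) developed this approach for random-effects models. It is consistent for small clusters under general designs, and under Poisson sampling the pair weight is simply $W_iW_k$. However, the pairwise estimator does not reduce to the CMLE when the weights are equal, and it can fail once the weights have been normalized within clusters.

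### 1.2 Problem of interest: weights of unknown scale

Weights in two-level analyses are routinely rescaled within each cluster, for example to sum to the sample size or to the effective sample size. The choice of rule has long been debated (Pfeffermann et al., 1998; Rabe-Hesketh and Skrondal, 2006; Lumley and Huang, 2023). These rules retain only the ratios $W_i/W_k$. We call a procedure *scale-free* if it depends on the weights only through their within-cluster ratios.

> **Research questions.** Is there a scale-free version of the CMLE that is consistent under informative selection in small clusters? More generally, which features of a two-level model can a scale-free procedure recover?

We know of no earlier estimator that answers the first question. On the second, Lee, Williams and Savitsky (2026) report a result of Slud: in some small-cluster settings, first-order inclusion probabilities do not allow consistent estimation of cluster-dependence parameters. Our negative results concern scaled weights. They hold at every fixed cluster size, even under independent selection.

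### 1.3 A motivating example

Take a $1:2$ matched design with $(X_1,X_2,X_3)=(1,0,0)$ and $\beta_0=b_j=0$. Treated cases are sampled half as often as everyone else. Thus $W_1=1+Y_1$ and $W_2=W_3=1$. In the sample, $\Pr(Y_1=1)=1/3$ and $\Pr(Y_2=1)=\Pr(Y_3=1)=1/2$.

Replicate respondent $k$ exactly $RW_k$ times. At slope zero, the conditional score of a cluster is $RW_1(Y_1-\sum W_kY_k/\sum W_k)$. Its mean is
$$
R\left(\tfrac13\cdot\tfrac12-\tfrac23\cdot\tfrac13\right)=-R/18 .
$$
No choice of $R$ makes this score unbiased.

Now consider a weighted pairwise likelihood. A treated case paired with an untreated control has probability $1/6$ and receives some weight $\omega$. The reverse pattern has probability $1/3$ and, under each rule in Table 1, weight 1. The estimator therefore converges to $\log(\omega/2)$.

| Pair weight | $\omega$ | Limit of the estimator |
|---|---|---|
| None | $1$ | $-0.693$ |
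| Product of weights scaled to the sample size | $9/8$ | $-0.575$ |
| Product of weights scaled to the effective sample size | $8/9$ | $-0.811$ |
| Product of weights divided by the square of the third weight | $2$ | $0$ |

*Table 1. Limits of scale-free pairwise estimators. The true slope is zero.*

The usual scalings fail because the scale factor depends on the outcomes of the pair being weighted. The last rule takes its scale from a respondent outside the pair. We will show that the conditional score itself can be weighted in this way, and that every scale-free unbiased estimating function has such a form.

## 2. Main results

For distinct $i,k\in[K]$, let $\bar W_{ik}$ be the average of the other $K-2$ weights, and let $t=1+|S\setminus\{i,k\}|$. Define
$$
\omega_{ik}=\frac{W_iW_k}{\bar W_{ik}^2},\qquad
c_{ik}(\gamma)=\frac{\xi_i+\xi_k}{e_t(\xi)}\sum_{\substack{V\subset[K]\setminus\{i,k\}\\|V|=t-1}}\frac{\xi^V}{1+|V\setminus S|}.\tag{2.1}
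$$
The coefficient $c_{ik}$ is positive, symmetric in $i$ and $k$, and free of $Y_i$ and $Y_k$. The sum in (2.1) is the coefficient of $z^{t-1}$ in
$$
\int_0^1\prod_{l\ne i,k}(1+u^{1-Y_l}\xi_lz)\,du,\tag{2.2}
$$
so it can be computed in time polynomial in $K$. Set
$$
L(\beta,\gamma)=\sum_j\ \sum_{i\in S_j,\,k\notin S_j}\omega_{j,ik}\,c_{j,ik}(\gamma)\log\Lambda(D_{j,ik}^T\beta).\tag{2.3}
$$
The *weighted CMLE* $\hat\beta$ is the maximizer of $L(\cdot,\hat\beta^c)$, where $\hat\beta^c$ is the unweighted CMLE. Both steps maximize a concave function.

Let $U=\sum_jU_j$ be the gradient of $L$ in $\beta$, and let $\Gamma=\sum_j\Gamma_j$ be its negative Hessian in $\beta$. Put $\hat V=\Gamma^{-1}(\sum_jU_jU_j^T)\Gamma^{-1}$, evaluated at $(\hat\beta,\hat\beta^c)$.

**Theorem 1.** *Suppose that every $K_j\ge3$.*

*(i) The estimator $\hat\beta$ is scale-free. If the weights are constant within each cluster and the CMLE exists and is unique, then $\hat\beta=\hat\beta^c$.*

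*(ii) Under Assumptions 1 and 2, $EU_j(\beta_0,\gamma)=0$ for every $j$ and $\gamma$. As $N\to\infty$, both estimators exist and are unique with probability tending to one, and $\hat\beta-\beta_0=O_p(N^{-1/2})$.*

*(iii) If in addition $\max_jK_j/N\to0$, then $\hat V^{-1/2}(\hat\beta-\beta_0)$ converges in distribution to the standard normal law on $\mathbb R^P$.*

Three features of the theorem deserve comment. First, part (i) removes the effect found by He and Ouyang: multiplying the weights by a constant changes nothing, even if the constant depends on the cluster and on the data. Second, the pilot $\hat\beta^c$ need not be consistent. Finally, part (ii) places no upper bound on the cluster sizes. It covers many clusters of size three, a single large cluster, and any mixture of sizes.

For the second research question, we allow a general two-level model. Fix a cluster size $K$ and a finite outcome set $\mathcal Y$. Given a cluster effect $b\in\mathcal B$, the population law of the $k$-th outcome is $q_k(y;b)>0$. Covariates and parameters are absorbed into $q_k$. A finitely supported law of $Z_k=(Y_k,W_k)$ is *admissible for $b$* if
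$$
E(W_k1\{Y_k=y\})=q_k(y;b)\,E(W_k)\quad\text{for all }y\in\mathcal Y.
$$
A function $f(z_1,\dots,z_K)$ is *selection-invariant* if its mean, under independent laws admissible for $b$, is a function $\varphi(b)$ of $b$ alone. A *moment condition on* $A\subset[K]$ is a function $\psi$ on $\mathcal Y^A$ such that
$$
\sum_{y_A}\psi(y_A)\prod_{k\in A}q_k(y_k;b)=0\quad\text{for every }b\in\mathcal B .
$$
These are the fixed-effects restrictions of functional differencing (Bonhomme, 2012). The only moment condition on the empty set is zero.

**Theorem 2.** *A scale-free function $f$ on $(\mathcal Y\times(0,\infty))^K$ is selection-invariant if and only if*
$$
f(z)=\varphi_0+\sum_{A\subsetneq[K]}\Big(\prod_{k\in A}w_k\Big)\psi_A(y_A;z_{A^c}),\tag{2.4}
$$
*where $\varphi_0$ is a constant, each $\psi_A(\cdot\,;z_{A^c})$ is a moment condition on $A$, and $\psi_A$ is homogeneous of degree $-|A|$ in $w_{A^c}$. In particular, $\varphi(b)\equiv\varphi_0$.*

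*In the logistic model with $\mathcal B=\mathbb R$ and $\xi_k=\exp(X_k^T\beta_0)$, the representation becomes*
$$
f(z)=\varphi_0+\sum_{i<k}w_iw_k\{y_i(1-y_k)\xi_k-y_k(1-y_i)\xi_i\}\,g_{ik},\tag{2.5}
$$
*where $g_{ik}$ depends only on $(z_l)_{l\ne i,k}$ and is homogeneous of degree $-2$ in their weights.*

If the scale were known, any moment condition $\psi$ on all $K$ respondents would give the unbiased function $\psi(y)\prod_kw_k$. By Theorem 2, a nonzero scale-free unbiased function exists exactly when some $K-1$ respondents carry a nonzero moment condition. In this sense the unknown scale costs one respondent.

The next theorem shows that the obstruction applies to all estimators, not only to estimating equations. Let $q_k(y;\theta,b)>0$ be continuous in $(\theta,b)$, where $\theta$ is a Euclidean parameter and $b\in\mathbb R$. Let the clusters be independent and identically distributed, with $b\sim H$, and fix $\kappa>1$. A law of the observable $(Y,W/\sum_kW_k)$ is *compatible with* $(\theta,H)$ if it arises in the following way. The cluster draws $b$ and then a selection mechanism, given which the $Z_k$ are independent, admissible for $b$ at $\theta$, and have weights in $\{1,\kappa\}$. We give distributions $H$ the weak topology.

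**Theorem 3.** *Fix $K$, $\kappa>1$ and $(\theta_0,H_0)$, and let $\mathcal B$ be the support of $H_0$. There are a law $\mathsf P_0$ and a neighborhood of $(\theta_0,H_0)$ with the following properties.*

*(i) $\mathsf P_0$ is compatible with every $(\theta_0,H)$ in the neighborhood such that $H$ is supported in $\mathcal B$.*

*(ii) If, at $\theta_0$, no $K-1$ respondents carry a nonzero moment condition, then $\mathsf P_0$ is compatible with every $(\theta,H)$ in the neighborhood.*

We say that a parameter is *not identified* if one observable law is compatible with all its values near the true one. No scale-free estimator can then be consistent under all selection mechanisms.

**Corollary 1.** *In the setting of Theorem 3, the following hold.*

*(a) In the logistic model with $K=2$ and $H_0$ not a point mass, the slope is not identified, even if $H_0$ is known.*

*(b) For every $K$, the mean and variance of a nondegenerate normal $H_0$ are not identified, even if $\theta_0$ is known.*

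*(c) In the probit model with a known nondegenerate normal $H_0$ and any $K$, the slope is not identified, provided that distinct sets $A\subset[K]$ of equal size have distinct sums $\sum_{k\in A}X_k^T\beta_0$.*

Part (a) shows that the size three in Theorem 1 is the least possible. Parts (b) and (c) show that the search for a universally valid scaling rule in these random-effects models cannot succeed at a fixed cluster size.

The proof of Theorem 1 starts by expanding the conditional score into pairs. Given $S$, let $S'$ be a random $T$-subset of $[K]$ with $\Pr(S'=V)=\xi^V/e_T(\xi)$. Define the $K\times K$ matrix
$$
F_{ik}=E\left[\frac{1\{i\in S\setminus S',\ k\in S'\setminus S\}}{|S\setminus S'|}\right],\tag{2.6}
$$
where the expectation is over $S'$ and $0/0=0$. It vanishes unless $i\in S$ and $k\notin S$.

**Proposition 1.** *For $i\in S$ and $k\notin S$, we have $F_{ik}=c_{ik}(\gamma)\Lambda(-D_{ik}^T\gamma)$. Moreover,*
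$$
\nabla\ell_j(\gamma)=\sum_{i\in S,\,k\notin S}F_{ik}D_{ik}.\tag{2.7}
$$

Each $F_{ik}$ depends on all the outcomes in the cluster. The main technical task is to control this dependence uniformly in $K$. Write $\|F\|_1=\sum_{i,k}|F_{ik}|$.

**Proposition 2.** *The following hold for every $K$, $S$ and positive $\xi$.*

*(a) Every row sum and column sum of $F$ is at most 1.*

*(b) Changing one outcome changes $F$ by at most 3 in the norm $\|\cdot\|_1$.*

*(c) $\|\partial F/\partial\log\xi_l\|_1\le1$ for every $l$.*

*(d) If $\max\xi/\min\xi\le r$, then $F_{ik}\ge r^{-3}/K$ for $i\in S$, $k\notin S$, and*
$$
-\nabla^2\ell_j\succeq r^{-6}\,T(K-T)K^{-2}M_j .
$$

Theorems 2 and 3 rest on a linear-algebraic fact. Let $\mathcal W\subset(0,\infty)$ have at least two elements. Let $\mathcal S_k(b)$ be the space of finitely supported signed measures $\nu$ on $\mathcal Y\times\mathcal W$ for which the vector $(\int w1\{y'=y\}\,d\nu(y',w))_{y\in\mathcal Y}$ is a multiple of $q_k(\cdot\,;b)$. The admissible laws are the probability measures in this space. For $z=(y,w)$ and $s\in\mathcal W$, the measure
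$$
\nu_{z,s}=\delta_{(y,w)}-(w/s)\,\delta_{(y,s)}
$$
belongs to $\mathcal S_k(b)$ for every $k$ and $b$. We write $\langle\nu,f\rangle=\int f\,d\nu$.

**Proposition 3.** *Let $f$ on $(\mathcal Y\times\mathcal W)^K$ be selection-invariant for laws with weights in $\mathcal W$. Then its mean $\varphi$ is constant on $\mathcal B$. If $\varphi=0$, then $\langle\nu_1\otimes\dots\otimes\nu_K,f\rangle=0$ whenever $b\in\mathcal B$ and $\nu_k\in\mathcal S_k(b)$ for all $k$. In that case, for each $s\in\mathcal W$,*
$$
f(z)=\sum_{A\subset[K]}\Big(\prod_{k\in A}w_k\Big)\psi_A^s(y_A;z_{A^c}),\qquad
\psi^s_A=s^{-|A|}\Big\langle\bigotimes_{k\in A}\delta_{(y_k,s)}\otimes\bigotimes_{k\notin A}\nu_{z_k,s},\,f\Big\rangle,\tag{2.8}
$$
*and each $\psi^s_A(\cdot\,;z_{A^c})$ is a moment condition on $A$.*

We can now prove the theorems.

**Proof of Theorem 1.** Differentiating (2.3) gives
$$
U_j(\beta,\gamma)=\sum_{i\in S,\,k\notin S}\omega_{ik}c_{ik}(\gamma)\Lambda(-D_{ik}^T\beta)D_{ik}.\tag{2.9}
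$$
The weights enter only through the $\omega_{ik}$, which are scale-free. If they are constant within clusters, then $\omega_{ik}=1$, and Proposition 1 gives $U(\hat\beta^c,\hat\beta^c)=\nabla\ell(\hat\beta^c)=0$. Uniqueness of the CMLE forces the case–control differences $D_{j,ik}$ to span $\mathbb R^P$, since $\ell$ is constant along any direction orthogonal to all of them. Hence $L(\cdot,\hat\beta^c)$ is strictly concave. This proves (i).

We prove (ii) and (iii) in five steps. Positive constants $c,C,\epsilon$ depend only on $B,\kappa,\lambda,P$ and $\beta_0$. By (1.2), the sample odds of each outcome are within a factor $\kappa$ of the population odds, so $\epsilon\le\Pr(Y_{j,k}=1)\le1-\epsilon$. We use two standard facts.

- *Bounded differences.* Suppose that a function of $n$ independent variables changes by at most $C$ when one variable is changed. Then its second and fourth central moments are $O(n)$ and $O(n^2)$, by the inequality of McDiarmid (1989).
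- *Concavity.* Suppose that a smooth random concave function has gradient $O_p(N^{1/2})$ at a point. Suppose also that, with probability tending to one, its negative Hessian is at least $cNI$ on the unit ball about that point. Then, with probability tending to one, it has a unique maximizer, at distance $O_p(N^{-1/2})$ from the point.

*Step 1: unbiasedness.* The unordered pair $\{i,k\}$ contributes to (2.9) the term
$$
\frac{c_{ik}(\gamma)}{\bar W_{ik}^2}\,D_{ik}\,W_iW_k\left\{Y_i(1-Y_k)\Lambda(-D_{ik}^T\beta)-Y_k(1-Y_i)\Lambda(D_{ik}^T\beta)\right\}.
$$
The first factor is independent of $(Y_i,W_i,Y_k,W_k)$. Put $p_l=\Lambda(X_l^T\beta_0+b)$. By (1.2), the scalar factor that follows $D_{ik}$ has mean
$$
EW_i\,EW_k\left\{p_i(1-p_k)\Lambda(-D_{ik}^T\beta)-p_k(1-p_i)\Lambda(D_{ik}^T\beta)\right\}.
$$
This vanishes at $\beta=\beta_0$, because $p_i(1-p_k)/\{p_k(1-p_i)\}=\exp(D_{ik}^T\beta_0)$.

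*Step 2: the pilot.* We first bound the maximizer of $E\ell$. Take any family of disjoint pairs in $[K]$. Within each pair, exchange a case $i$ for a control $k$ whenever $D_{ki}^T\gamma>0$. The resulting set is one of the terms of $e_T(\xi)$, so $-\ell_j(\gamma)$ is at least the total increase in the linear predictor.

A uniformly random maximal family contains each pair with probability at least $1/K$. Averaging over the family and taking expectations, we obtain for $\gamma\ne0$
$$
E\ell_j(\gamma)\le-\frac{\epsilon^2}{K}\sum_{i<k}|D_{ik}^T\gamma|\le-\frac{\epsilon^2}{2B|\gamma|}\gamma^TM_j\gamma .
$$
Thus $E\ell(\gamma)\le-\epsilon^2\lambda N|\gamma|/(2B)$, whereas $E\ell(0)\ge-N\log2$. It follows that $E\ell$ has a maximizer $\gamma_N$ with $|\gamma_N|\le C$.

The score $\nabla\ell(\gamma_N)$ has mean zero. By (2.7) and Proposition 2(b) it has bounded differences, so it is $O_p(N^{1/2})$. By Proposition 2(d), on the unit ball about $\gamma_N$,
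$$
-\nabla^2\ell\succeq c\sum_jT_j(K_j-T_j)K_j^{-2}M_j .
$$
The right side has mean at least $cNI$, since $E\{T(K-T)\}\ge\epsilon^2K(K-1)$. It also has bounded differences, since $M_j=O(K_j)$. The concavity fact now gives
$$
\hat\beta^c-\gamma_N=O_p(N^{-1/2}).\tag{2.10}
$$

*Step 3: two stability bounds.* Restrict $(\beta,\gamma)$ to $|\beta-\beta_0|\le1$ and $|\gamma-\gamma_N|\le1$. By Proposition 1, every entry of $U_j$ and of $\Gamma_j$ has the form
$$
\sum_{i,k}F_{ik}\,\omega_{ik}\,a(D_{ik},\beta,\gamma),
$$
with $a$ smooth. Also $\kappa^{-2}\le\omega_{ik}\le\kappa^2$.

Change one pair $(Y_l,W_l)$. The matrix $F$ changes by at most 3 in $\|\cdot\|_1$. The factors $\omega_{ik}$ with $l\in\{i,k\}$ change by at most $C$, and their total $F$-mass is at most 1. The other factors change by at most $C/K$, and their total $F$-mass is at most $K$. Hence $U_j$ and $\Gamma_j$ have bounded differences, uniformly in $K_j$.

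Next, parts (a) and (c) of Proposition 2 give
$$
|U_j(\beta,\gamma)-U_j(\beta',\gamma')|+\|\Gamma_j(\beta,\gamma)-\Gamma_j(\beta',\gamma')\|\le CK_j(|\beta-\beta'|+|\gamma-\gamma'|).\tag{2.11}
$$

*Step 4: the rate.* Step 1 and bounded differences give $U(\beta_0,\gamma_N)=O_p(N^{1/2})$. By (2.10) and (2.11), also $U(\beta_0,\hat\beta^c)=O_p(N^{1/2})$. Throughout the region of Step 3, Proposition 2(d) yields
$$
\Gamma(\beta,\gamma)\succeq cQ,\qquad Q=\sum_j\frac1{K_j}\sum_{i\in S_j,\,k\notin S_j}D_{j,ik}D_{j,ik}^T .
$$
The matrix $Q$ has bounded differences, and $EQ\succeq2\epsilon^2\lambda NI$. A second use of the concavity fact completes the proof of (ii).

*Step 5: normality.* Assume that $\max_jK_j=o(N)$, so that $\sum_jK_j^2=o(N^2)$. Fix $\rho>0$ and consider the ball $|\gamma-\gamma_N|\le\rho N^{-1/2}$.

For each $\gamma$ in this ball, $U(\beta_0,\gamma)-U(\beta_0,\gamma_N)$ is a sum of independent centered terms. By (2.11), its variance is at most $C\rho^2\sum_jK_j^2/N=o(N)$. Cover the ball by a net of mesh $\delta N^{-1/2}$ whose cardinality does not depend on $N$. Passing to the nearest point of the net changes $U$ by at most $C\delta N^{1/2}$. Since $\delta$ and $\rho$ are arbitrary, (2.10) implies
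$$
U(\beta_0,\hat\beta^c)=U(\beta_0,\gamma_N)+o_p(N^{1/2}).
$$

Let $\Gamma_0=E\Gamma(\beta_0,\gamma_N)$, so that $cNI\preceq\Gamma_0\preceq CNI$. By Step 3, $\Gamma(\beta,\hat\beta^c)=\Gamma_0+O_p(N^{1/2})$ uniformly on the segment from $\beta_0$ to $\hat\beta$. Expanding $U(\hat\beta,\hat\beta^c)=0$ gives
$$
\hat\beta-\beta_0=\Gamma_0^{-1}U(\beta_0,\gamma_N)+o_p(N^{-1/2}).\tag{2.12}
$$

Let $\Omega=\operatorname{Var}U(\beta_0,\gamma_N)$. Bounded differences give $\Omega\preceq CNI$. For a lower bound, tilt the law of each $(Y_{j,k},W_{j,k})$ by $\exp(Y_{j,k}X_{j,k}^Th)$. The tilted laws satisfy (1.2) with slope $\beta_0+h$, so $U(\beta_0+h,\gamma_N)$ has mean zero under them. Differentiation at $h=0$ gives
$$
\operatorname{Cov}\Big(U(\beta_0,\gamma_N),\sum_{j,k}X_{j,k}Y_{j,k}\Big)=\Gamma_0 .
$$
The second argument has variance at most $B^2NI$, so the Cauchy–Schwarz inequality yields $\Omega\succeq cNI$.

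Finally, $\sum_jE|U_j(\beta_0,\gamma_N)|^4\le C\sum_jK_j^2=o(N^2)$. This is Lyapunov's condition for the sum in (2.12). It also shows that $\sum_jU_jU_j^T=\Omega+o_p(N)$ at $(\beta_0,\gamma_N)$. By (2.11),
$$
\sum_j|U_j(\hat\beta,\hat\beta^c)-U_j(\beta_0,\gamma_N)|^2=O_p\Big(\sum_jK_j^2/N\Big)=o_p(N).
$$
Therefore $\hat V=\Gamma_0^{-1}\Omega\Gamma_0^{-1}+o_p(N^{-1})$, and (iii) follows. $\square$

**Proof of Theorem 2.** Each term of the sum in (2.4) is scale-free. It has mean zero given the respondents outside $A$. This proves sufficiency.

For necessity, apply Proposition 3 with $\mathcal W=(0,\infty)$ and subtract the constant mean. Define
$$
f_l(y,w)=2^{-l}f(y,2w_1,\dots,2w_l,w_{l+1},\dots,w_K),\qquad l=0,\dots,K.
$$
Since $f$ is scale-free, $f_K=2^{-K}f$. Hence
$$
(1-2^{-K})f=\sum_{l=1}^Kh_l,\qquad h_l=f_{l-1}-f_l .\tag{2.13}
$$

Fix $z_l$, and integrate $h_l$ against laws $\mu_k$, $k\ne l$, that are admissible for $b$. The result is
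$$
2^{1-l}\big\langle\tilde\mu_1\otimes\dots\otimes\tilde\mu_{l-1}\otimes\nu_{z_l,2w_l}\otimes\mu_{l+1}\otimes\dots\otimes\mu_K,\ f\big\rangle,
$$
where $\tilde\mu_k$ is the image of $\mu_k$ under doubling of the weight. Each factor belongs to the corresponding $\mathcal S_k(b)$, so the result is zero.

Thus, for fixed $z_l$, the function $h_l$ of the other $K-1$ respondents is selection-invariant with mean zero. Expand it by (2.8), choosing $s=w_l$. Only sets $A\subset[K]\setminus\{l\}$ occur. Because $h_l$ is scale-free and $s$ scales with the weights, the coefficient for $A$ is homogeneous of degree $-|A|$. Summing in (2.13) gives (2.4).

In the logistic model, $\psi$ is a moment condition on $A$ exactly when the polynomial $\sum_y\psi(y)\prod_{k\in A}(\xi_ke^b)^{y_k}$ in $e^b$ vanishes. Equivalently, $\psi(y)\prod_k\xi_k^{y_k}$ sums to zero on each level set of $\sum_ky_k$. Each level set is connected by exchanges of a 0 and a 1. The moment conditions therefore have a basis of functions of the form
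$$
\{y_i(1-y_k)\xi_k-y_k(1-y_i)\xi_i\}\,1\{y_{A\setminus\{i,k\}}=\bar y\}.
$$
Expanding each $\psi_A$ in a fixed such basis preserves homogeneity and gives (2.5). The converse follows as in Step 1 above. $\square$

**Proof of Theorem 3.** The admissible laws with weights in $\{1,\kappa\}$ are exactly those of the form
$$
\mu_k(y,\kappa)\propto q_k(y;\theta,b)\,v_k(y)/\kappa,\qquad
\mu_k(y,1)\propto q_k(y;\theta,b)\{1-v_k(y)\},
$$
with a common normalizing constant for each $k$ and with $v\in[0,1]^{K\times\mathcal Y}$. Call a continuous map $b\mapsto v(b)$ a *rule*, and let $\mathsf P(\theta,H,v)$ be the resulting observable law.

This law is a vector indexed by a finite set. For a fixed rule, it is continuous in $(\theta,H)$, being the integral of a bounded continuous function of $(\theta,b)$. Every convex combination of such vectors over rules is compatible with $(\theta,H)$, since each cluster may pick its rule at random.

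Let $\mathcal L$ be the affine hull of the vectors $\mathsf P(\theta_0,H_0,v)$. We claim that $\mathsf P(\theta,H,v)\in\mathcal L$ for every rule in either of two cases:

- $\theta=\theta_0$ and $H$ is supported in $\mathcal B$;
- the hypothesis of (ii) holds.

To prove the claim, let $f$ be a function of the observable with mean zero under every $\mathsf P(\theta_0,H_0,v)$. We must show that its mean under $\mathsf P(\theta,H,v)$ is also zero.

Let $\varphi(v,b)$ be the mean of $f$ at $\theta_0$, given $b$ and a constant $v$. The map equal to $v$ on an open interval and to $v'$ elsewhere is a pointwise limit of rules. By dominated convergence, $\varphi(v,b)-\varphi(v',b)$ has $H_0$-integral zero over every open interval. By continuity, it vanishes on $\mathcal B$.

So $f$ is selection-invariant with $\mathcal W=\{1,\kappa\}$. By Proposition 3, its mean is the same for every $b\in\mathcal B$, and this mean must be zero. This settles the first case.

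In the second case, every moment condition on a proper subset of $[K]$ vanishes, because it extends to a moment condition on some $K-1$ respondents. Then (2.8) with $s=1$ reads $f=\psi(y)\prod_kw_k$. The weight vectors $(1,\dots,1)$ and $(\kappa,\dots,\kappa)$ give the same observable, so $\psi=\kappa^K\psi$. Hence $f=0$, and the claim is proved.

Choose rules $v^0,\dots,v^d$ whose laws at $(\theta_0,H_0)$ form an affine basis of $\mathcal L$, and let $\mathsf P_0$ be the average of these laws. In either case of the claim, the vectors $\mathsf P(\theta,H,v^i)$ stay in $\mathcal L$. For $(\theta,H)$ near $(\theta_0,H_0)$, they remain an affine basis, and the barycentric coordinates of $\mathsf P_0$ remain positive. Thus $\mathsf P_0$ is compatible with $(\theta,H)$. $\square$

**Proof of Corollary 1.** In (a), the success probability of a single respondent takes at least two values on $\mathcal B$. A single respondent therefore carries no nonzero moment condition, and Theorem 3(ii) applies. Part (b) is Theorem 3(i) with $\mathcal B=\mathbb R$.

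For (c), let $\Phi$ be the standard normal distribution function and put $t_k=X_k^T\beta_0$. The $2^K$ outcome probabilities, as functions of $b$, span the same space as the $2^K$ functions $\Phi_A(b)=\prod_{k\in A}\Phi(b+t_k)$. As $b\to-\infty$, Mills' ratio gives
$$
\log\Phi_A(b)=-|A|\,(b^2/2+\log|b|)-b\sum_{k\in A}t_k+O(1).
$$
By hypothesis, the ratio of any two of these functions tends to $0$ or $\infty$. They are therefore linearly independent, so there is no nonzero moment condition. Theorem 3(ii) applies again. $\square$

## 3. Discussion

The dependence of conditional logistic regression on the scale of the weights can be removed. The conditional score is an exact sum over case–control pairs, with coefficients that depend only on the remaining outcomes. Weighting each pair, with the scale taken from the remaining respondents, corrects for independent informative selection and leaves the CMLE unchanged under equal weights. Clusters with fewer than three respondents can be omitted, since the analysis is conditional on cluster sizes.

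Theorems 2 and 3 show how limited the alternatives are. For finite outcomes and unrestricted independent selection, a scale-free unbiased estimating function can use only fixed-effects restrictions on $K-1$ respondents at a time. A parametric assumption on the cluster effects does not restore identification. This gives the logistic link a role like the one it has in unweighted two-period panels (Chamberlain, 2010). Analyses that need variance components at a fixed cluster size require more design information than scaled weights, or assumptions about selection.

Three limitations remain. Theorem 1 does not cover arbitrary dependence between inclusions, where joint inclusion probabilities are still the general tool. We do not claim that $\hat\beta$ has the smallest variance within the class (2.5) when the weights are unequal. Finally, Theorem 3 is local, and its neighborhood may shrink as $K$ grows.

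## Appendix

### A.1 Proof of Proposition 1

Let $i\in S$ and $k\notin S$, so that $t=T$ in (2.1). The event in (2.6) occurs exactly when $S'=V\cup\{k\}$ for a $(T-1)$-subset $V$ of $[K]\setminus\{i,k\}$. In that case $|S\setminus S'|=|S'\setminus S|=1+|V\setminus S|$. Therefore
$$
F_{ik}=\frac{\xi_k}{e_T(\xi)}\sum_V\frac{\xi^V}{1+|V\setminus S|}=\frac{\xi_k}{\xi_i+\xi_k}\,c_{ik}(\gamma),\tag{A.1}
$$
which is the first assertion.

If $|S\setminus S'|=m>0$, then
$$
\frac1m\sum_{i\in S\setminus S'}\ \sum_{k\in S'\setminus S}(X_i-X_k)=\sum_{i\in S}X_i-\sum_{k\in S'}X_k .
$$
If $m=0$, the right side vanishes, as does the integrand in (2.6). The expectation of the right side over $S'$ is $\nabla\ell_j(\gamma)$. This proves (2.7). $\square$

### A.2 Proof of Proposition 2

The $i$-th row sum of $F$ is $\Pr(i\in S\setminus S')$, and the $k$-th column sum is $\Pr(k\in S'\setminus S)$. This proves (a).

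For (b) and (c) we need a monotone coupling. It is a case of the monotonicity theorem of Efron (1965), and we include a short proof. Let $S'_t$ be a random $t$-subset of $[n]$ with probabilities proportional to $\xi^V$. We claim that, for $t<n$, the sets can be coupled so that $S'_t\subset S'_{t+1}$.

With $\xi'=(\xi_1,\dots,\xi_{n-1})$,
$$
\Pr(n\in S_t')=\frac{\xi_ne_{t-1}(\xi')}{\xi_ne_{t-1}(\xi')+e_t(\xi')}.
$$
This is nondecreasing in $t$, by Newton's inequality $e_t^2\ge e_{t-1}e_{t+1}$. Couple the two memberships of $n$ monotonically. Given them, the remaining sets have laws of the same type on $[n-1]$, with sizes $(t-1,t)$, $(t,t)$ or $(t,t+1)$. The claim follows by induction on $n$.

Next, write $F=E\,\Pi(S\setminus S',S'\setminus S)$. Here $\Pi(A_1,A_2)$, for sets of a common size $m$, equals $1/m$ on $A_1\times A_2$ and zero elsewhere. Adding or deleting one element of $S$ or $S'$ changes exactly one of the sets $S\setminus S'$ and $S'\setminus S$, by one element. After two such changes that restore $|S|=|S'|$, there are three possibilities.

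- The two difference sets are unchanged, and so is $\Pi$.
- One element of one difference set has been replaced. Then $\Pi$ changes by 2 in $\|\cdot\|_1$.
- Both difference sets have gained an element, or both have lost one. If $m$ is the smaller size, $\Pi$ changes by $m/(m+1)+(2m+1)/(m+1)\le3$.

Under the coupling, adding one element to $S$ adds one element to $S'$. This proves (b).

For (c) and (d) we may assume $0<T<K$, since otherwise $F=0$ and $\ell_j=0$. With $\pi_l=\Pr(l\in S')$,
$$
\frac{\partial F}{\partial\log\xi_l}=\pi_l(1-\pi_l)\{E(\Pi\mid l\in S')-E(\Pi\mid l\notin S')\}.
$$
Apply the coupling on $[K]\setminus\{l\}$, with sizes $T-1$ and $T$. The two conditional versions of $S'$ then differ by one exchange. The norm of the derivative is therefore at most $3/4$, which proves (c).

For (d), note that an elementary symmetric polynomial changes by a factor of at most $r$ when one nonnegative argument changes by a factor of at most $r$. By (A.1) and (2.2), the nonzero entries in a row of $F$ differ by factors of at most $r^2$. The probabilities $\Pr(l\notin S')=e_T(\xi_{-l})/e_T(\xi)$ differ by factors of at most $r$ and sum to $K-T$. Hence, for $i\in S$ and $k\notin S$,
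$$
F_{ik}\ge\frac{\Pr(i\notin S')}{r^2(K-T)}\ge\frac1{r^3K}.\tag{A.2}
$$

It remains to bound the Hessian. Let $S$ itself now be random, with $\Pr(S)=\xi^S/e_T(\xi)$, and put $Z(S)=\sum_{k\in S}X_k$. By (2.7),
$$
-\nabla^2\ell_j=\operatorname{Var}Z(S)=\sum_S\ \sum_{i\in S,\,k\notin S}\Pr(S)F_{ik}(S)\,D_{ik}Z(S)^T .
$$
Consider the exchange $(S,i,k)\mapsto((S\setminus\{i\})\cup\{k\},k,i)$. By (A.1), it preserves $\Pr(S)F_{ik}(S)$. It reverses the sign of $D_{ik}$ and subtracts $D_{ik}$ from $Z(S)$. Symmetrizing, we obtain
$$
-\nabla^2\ell_j=\tfrac12\,E\sum_{i\in S,\,k\notin S}F_{ik}D_{ik}D_{ik}^T .\tag{A.3}
$$

The probabilities $\Pr(i\in S,k\notin S)=\xi_ie_{T-1}(\xi_{-ik})/e_T(\xi)$ differ by factors of at most $r^3$ and sum to $T(K-T)$. Each is therefore at least $r^{-3}T(K-T)/K^2$. Substituting this bound and (A.2) into (A.3), and using $\sum_{i\ne k}D_{ik}D_{ik}^T=2KM_j$, completes the proof. $\square$

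### A.3 Proof of Proposition 3

We first show that the admissible laws span $\mathcal S_k(b)$. Given $\nu\in\mathcal S_k(b)$, take a finite set that contains its support and has a point with each outcome. Start from counting measure on this set, and rescale the masses belonging to each outcome to obtain a positive measure $\mu\in\mathcal S_k(b)$. For large $t$, both $\nu+t\mu$ and $t\mu$ are positive multiples of admissible laws, and $\nu$ is their difference.

By multilinearity, it follows that
$$
\langle\nu_1\otimes\dots\otimes\nu_K,f\rangle=\varphi(b)\prod_k\langle\nu_k,1\rangle\qquad\text{for all }\nu_k\in\mathcal S_k(b).\tag{A.4}
$$
Take every $\nu_k$ equal to $\nu_{z,s}$, where $z=(y,w)$ and $w\ne s$. The left side does not depend on $b$, and the product on the right is $(1-w/s)^K\ne0$. Thus $\varphi$ is constant. If $\varphi=0$, then (A.4) is the second assertion.

To obtain (2.8), substitute
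$$
\delta_{z_k}=(w_k/s)\,\delta_{(y_k,s)}+\nu_{z_k,s}
$$
into $f(z)=\langle\delta_{z_1}\otimes\dots\otimes\delta_{z_K},f\rangle$ and expand the product. Finally, the measure $\sum_yq_k(y;b)\delta_{(y,s)}$ belongs to $\mathcal S_k(b)$. Use these measures in (A.4) for $k\in A$, and use $\nu_{z_k,s}$ for $k\notin A$. This gives
$$
\sum_{y_A}\psi_A^s(y_A;z_{A^c})\prod_{k\in A}q_k(y_k;b)=0
$$
for every $b\in\mathcal B$, so $\psi_A^s(\cdot\,;z_{A^c})$ is a moment condition on $A$. $\square$
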